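# On the Number of Stable Formal Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A context with $n$ objects and $n$ attributes can have $2^n$ concepts. We show that, for any fixed $0<\theta<1$, the largest possible number of its concepts with stability at least $\theta$ is $2^{(1/e+o(1))\,n\log\log n/\log n}$. For $m$ attributes we find the exponent up to a constant factor for all $m$, and asymptotically exactly for $n/\log n\ll m\le n^{1+o(1)}$. Up to a fixed tolerance in the threshold, the stable concepts of a square context can be listed in time of the same form. Deciding whether some concept-based hypothesis has stability at least $\theta$ is polynomial for $\theta\le1/4$ and NP-hard for $\theta>1/4$. For $n$ positive examples and at most $4n$ attributes, the Strong Exponential Time Hypothesis implies that no algorithm for the latter problem that is polynomial in the number of negative examples improves the constant $1/e$.*

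Keywords: formal concepts, stability, hypotheses, $\Delta$-closed sets, entropy, complexity.

## 1 Introduction

Suppose that an expert has a table of observations and wishes to see only those regularities that would survive the loss of a random part of the table. In Formal Concept Analysis the regularities are concepts, and the chance of survival is measured by the stability index of Kuznetsov [12]. This index has become a standard filter for large concept lattices [14], [13]. Its version with an arbitrary sampling rate is known as robustness [16]. How many concepts can pass the filter?

Work on stability has mostly dealt with one concept at a time. The index is #P-complete to compute [12], but it can be estimated by sampling [3]. It can also be bounded through the gap between an extent and the largest extent below it [5]. Attribute sets with gap at least $\Delta$, called $\Delta$-closed, can be listed efficiently [4], [6]. For a fixed stability threshold, however, the bounds of [5] force only a constant gap, which leaves room for exponentially many concepts. Extremal results on concept lattices, such as [1], count all concepts, stable or not.

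We show that, for a fixed threshold, a table with $n$ rows and $n$ columns has only subexponentially many stable concepts, and we find the exponent of the maximum together with its leading constant, $1/e$. The same constant appears in the number of $\Delta$-closed sets. Under a standard complexity assumption, it also governs the time needed to find a single stable hypothesis.

A related idea occurs in group testing. Contexts in which *every* set of $k$ attributes is $\Delta$-closed are the superimposed distance codes of D'yachkov, Rykov and Rashad [8], where the critical value of $\Delta/n$ is $k^k/(k+1)^{k+1}\sim 1/(ek)$. Our lower bounds use the usual random matrices of that theory (see also [7]). The main new step is the matching upper bound. It is an entropy inequality that assumes nothing about which attribute sets are closed or how large they are.

## 2 Main Definitions

### 2.1 Concepts and Hypotheses

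We use the notation of [9]. In a context $(G,M,I)$, the set $A'$ consists of the attributes common to the objects of $A\subseteq G$, and $B'$ consists of the objects having all attributes of $B\subseteq M$. A *concept* is a pair $(A,B)$ with $A'=B$ and $B'=A$; here $A$ is its *extent* and $B$ is its *intent*.

For an attribute $i$, let $E_i$ be the set of objects that lack $i$. We call $E_i\cap A$ the *trace* of $i$ on $A$. For a concept $(A,B)$, the attributes of $B$ are those with empty trace. A set $Y\subseteq A$ *generates* the concept, i.e., $Y'=B$, iff it meets every nonempty trace.

The *direct sum* of several contexts, called its *blocks*, is their disjoint union in which each object also receives all attributes of the other blocks.

Let the objects be divided into positive examples $G_+$ and negative examples $G_-$. As in [12], a *hypothesis* is a nonempty intent of the context of positive examples that has at least two objects in its extent and is contained in the intent of no negative example. Its stability is computed in the positive context.

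Throughout, $\log$ is the binary logarithm, $\ln$ is the natural one, and
$$F(n)=\frac{n\log\log n}{\log n}.$$
The inequalities of Chernoff and Harris and the properties of entropy that we use can be found in [2].

### 2.2 Stability and $\Delta$-Closed Sets

**Definition 1.** The *stability* of a concept $C=(A,B)$ is
$$\sigma(C)=2^{-|A|}\,|\{Y\subseteq A\mid Y'=B\}|.$$
For $0<\theta<1$, the concept is *$\theta$-stable* if $\sigma(C)\ge\theta$. By $N_\theta(n,m)$ we denote the largest number of $\theta$-stable concepts in a context with at most $n$ objects and at most $m$ attributes. We write $\tau=\ln(1/\theta)$.

This is the normalization now in common use [13]. The integral index $J_\Sigma$ of [12] is the proportion of generators among the subsets $Y$ with $2\le|Y|\le|A|-1$. The two indices are related as follows.

**Proposition 1.** *If $|A|\ge3$, then $\sigma\ge J_\Sigma/2$ and $1-J_\Sigma\le\frac83(1-\sigma)$.*

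**Proof.** Let $a=|A|$. Since $A$ is a generator,
$$2^a\sigma\ge J_\Sigma(2^a-a-2)+1\ge J_\Sigma(2^a-a-1)\ge 2^{a-1}J_\Sigma .$$
For the second inequality, count non-generators and use $2^a-a-2\ge\frac38 2^a$. $\diamond$

**Definition 2** ([4]). Let $\Delta$ be a positive integer. A set $B\subseteq M$ is *$\Delta$-closed* if $|E_i\cap B'|\ge\Delta$ for all $i\notin B$. By $D_\Delta(n,m)$ we denote the largest number of $\Delta$-closed sets in a context with at most $n$ objects and at most $m$ attributes.

Every $\Delta$-closed set is an intent. In a direct sum, a union of $\Delta$-closed sets, one from each block, is $\Delta$-closed.

**Proposition 2.** *If $|M|\le m$ and $\Delta\ge\log(2m/\tau)$, then every $\Delta$-closed set is the intent of a $\theta$-stable concept.*

**Proof.** A uniformly random subset of the extent meets a given nonempty trace with probability at least $1-2^{-\Delta}$. These events are increasing. By the Harris inequality,
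$$\sigma\ge(1-2^{-\Delta})^m\ge\exp(-2m2^{-\Delta})\ge\theta.\qquad\diamond$$

The converse fails, but it can be repaired by fixing a few objects. We use the familiar device of a maximal disjoint family, as in [17]. Given a concept $C=(A,B)$, go through the attributes in a fixed order. Keep a trace if it is nonempty, has fewer than $\Delta$ elements, and is disjoint from the traces kept so far. Let $T_\Delta(C)$ be the union of the kept traces.

**Proposition 3.** *Let $C=(A,B)$ be $\theta$-stable and $T=T_\Delta(C)$. Then $|T|\le\tau\Delta2^\Delta$, and $B$ is a $\Delta$-closed set of the context restricted to the attributes of $T'$.*

**Proof.** Let $r$ traces be kept. A random subset of $A$ meets them independently, so $\theta\le(1-2^{-\Delta})^r\le\exp(-r2^{-\Delta})$. Hence $r\le\tau2^\Delta$.

Since $T\subseteq A$, we have $B\subseteq T'$. The trace of an attribute of $T'\setminus B$ is nonempty and disjoint from $T$. It was not kept, so it has at least $\Delta$ elements. $\diamond$

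## 3 An Example

Consider first the $n\times n$ context in which each object lacks just one attribute, its own. It has $2^n$ concepts, but a concept with extent $A$ has stability $2^{-|A|}$, so few of them are stable.

Stability can be increased by repeating rows. With $r$ attributes and $\Delta$ copies of each row, all $2^r$ attribute sets are $\Delta$-closed. For fixed $\theta$, Proposition 2 then gives $2^{(1+o(1))n/\log n}$ stable concepts on $n$ objects.

It is better to let the sets $E_i$ overlap. Let $Q=2^q$. The *Hadamard block* has as attributes the vectors $a\in\{0,1\}^q$. Its objects are the pairs $(x,y)\in\{0,1\}^q\times\{0,1\}$, each taken in $\lceil2\Delta/Q\rceil$ copies. The object $(x,y)$ lacks $a$ iff $a\cdot x=y$ modulo 2. Table 1 shows the case $q=\Delta=2$.

| object | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| (00,0) | | | | |
| (01,0) | | × | | × |
| (10,0) | | | × | × |
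| (11,0) | | × | × | |
| (00,1) | × | × | × | × |
| (01,1) | × | | × | |
| (10,1) | × | × | | |
| (11,1) | × | | | × |

Table 1

The intent $\{00\}$ has the last four rows as its extent. Its nonempty traces are the two-element subsets of the last three rows, so $\sigma=1/2$ and $J_\Sigma=7/10$.

In general the block has between $4\Delta$ and $4\Delta+2Q$ objects. Two distinct linear forms disagree on half of all vectors, so $|E_a\setminus E_{\tilde a}|\ge\Delta$ for $a\ne\tilde a$. Thus each single attribute is $\Delta$-closed, and a direct sum of $r$ blocks has at least $Q^r$ sets that are $\Delta$-closed.

Take $\Delta=\lceil\log(2n/\tau)\rceil$ and $Q$ of order $\Delta/\log\Delta$. For fixed $\theta$ we obtain an $n\times n$ context with $2^{(1/4+o(1))F(n)}$ stable concepts. We shall see that $1/4$ can be raised to $1/e$ and no further.

## 4 The Number of Stable Concepts with the Growth of the Context

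In the following theorem the threshold may depend on $n$. For example, $\theta=1-2^{-s}$ with $s\ge1$ gives $\lambda=\log n+s+O(1)$, so the logarithmic scale of stability used in [5] is covered.

**Theorem 4.** *Let $\lambda=\log(n/\tau)$ and $\kappa=m\lambda/n$.*

*(1) Let $\lambda\ge16$, $\kappa\ge1$ and $\Delta_0=\lfloor\lambda-3\log\lambda\rfloor$. Then $N_\theta(n,m)\le U$, where*
$$\ln U=\frac{n}{e\Delta_0}\ln(e^3\kappa)+\frac{n}{\lambda^2}\ln(e\lambda^2).$$

*(2) If $n,m,\theta$ vary so that $n/\lambda\to\infty$, $\kappa\to\infty$ and $\ln\kappa=o(\lambda)$, then*
$$\ln N_\theta(n,m)=\Bigl(\frac1e+o(1)\Bigr)\frac n\lambda\ln\kappa .$$

We derive this from the corresponding statement about $\Delta$-closed sets.

**Theorem 5.** *Let $\rho=m\Delta/n$. If $\rho\ge e^{-2}$, then*
$$D_\Delta(n,m)\le(e^3\rho)^{n/(e\Delta)}.$$
*If $n/\Delta\to\infty$, $\rho\to\infty$ and $\ln\rho=o(\Delta)$, then $\ln D_\Delta(n,m)=(1/e+o(1))(n/\Delta)\ln\rho$.*

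Counting chains of $\Delta$-closed sets gives only the exponent $n/\Delta$. The factor $1/e$ comes from the next lemma.

Number the attributes $1,2,\dots$, and let $B$ be a random $\Delta$-closed set. Let $\xi_i$ be the indicator of $i\in B$, and put
$$p_i=\Pr(\xi_i=1\mid\xi_1,\dots,\xi_{i-1}).$$
Define $\varphi(p)=(1-p)\ln\frac1{1-p}$, with $\varphi(1)=0$.

**Lemma 6.** *For any distribution of $B$ on the $\Delta$-closed sets of a context with at most $n$ objects,*
$$\sum_i\mathbb E\,\varphi(p_i)\le\frac n{e\Delta}.$$

**Proof.** Let $A=B'$. For $i\notin B$ we have $p_i<1$ with probability one, and we put $\ell_i=\ln\frac1{1-p_i}$. For an object $g$, let
$$W_g=\prod_{i:\ g\in E_i}\frac{1-\xi_i}{1-p_i},$$
where a factor with $\xi_i=1$ is zero.

The factor with index $i$ depends only on $\xi_1,\dots,\xi_i$. Its expectation given $\xi_1,\dots,\xi_{i-1}$ is at most 1. Taking these expectations from the last factor to the first, we get $\mathbb EW_g\le1$.

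If $g\in A$, then no attribute lacked by $g$ is in $B$. By the inequality $x\le e^{x-1}$,
$$\sum_{i:\ g\in E_i}\ell_i\le\frac1e\exp\Bigl(\sum_{i:\ g\in E_i}\ell_i\Bigr)=\frac{W_g}e .$$
Sum over $g\in A$ and use the fact that $B$ is $\Delta$-closed:
$$\Delta\sum_{i\notin B}\ell_i\le\sum_{i\notin B}\ell_i\,|E_i\cap A|=\sum_{g\in A}\ \sum_{i:\ g\in E_i}\ell_i\le\frac1e\sum_{g\in G}W_g .$$
The expectation of the left side is $\Delta\sum_i\mathbb E\varphi(p_i)$, and that of the right side is at most $n/e$. $\diamond$

For the lower bound we replace the Hadamard block by a random one, in which $k$ attributes can be chosen at once. Put
$$\pi_k=\frac{k^k}{(k+1)^{k+1}},\qquad\text{so that}\qquad\frac1{e(k+1)}\le\pi_k\le\frac1{ek}.$$

**Lemma 7.** *Let $v>k\ge1$ and $r\ge1$ be integers, $L=\ln(2v)$, and*
$$b=\bigl\lceil e(k+1)(\Delta+\sqrt{2\Delta L}+2L)\bigr\rceil .$$
*Then $D_\Delta(rb,rv)\ge\bigl(\frac12\binom vk\bigr)^r$.*

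**Proof.** Take $b$ objects and $v$ attributes. Let each object lack each attribute independently with probability $1/(k+1)$.

Fix a $k$-set $B$ and an attribute $i\notin B$. The size of $E_i\cap B'$ is binomial with mean $b\pi_k=\Delta+y$, where $y\ge\sqrt{2\Delta L}+2L$. Then $y(y-2L)\ge2\Delta L$, that is, $y^2\ge2L(\Delta+y)$. By the Chernoff bound, the size is less than $\Delta$ with probability at most
$$\exp\Bigl(-\frac{y^2}{2(\Delta+y)}\Bigr)\le e^{-L}=\frac1{2v}.$$
So $B$ is $\Delta$-closed with probability at least $1/2$. Hence in some context at least half of the $k$-sets are $\Delta$-closed. Take the direct sum of $r$ copies of it. $\diamond$

**Proof of Theorem 5.** (1) The upper bound. Let $h(p)=\varphi(p)+p\ln(1/p)$ be the binary entropy in natural units. For $0<p<1$ and $\varphi=\varphi(p)$ we have $p(1-p)\le\varphi\le p$. Therefore
$$p\ln\frac1p=p(1-p)\ln\frac1p+p^2\ln\frac1p\le\varphi\ln\frac1\varphi+p(1-p)\le\varphi\ln\frac e\varphi .$$
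Thus $h(p)\le f(\varphi(p))$ on $[0,1]$, where $f(x)=x\ln(e^2/x)$ and $f(0)=0$. The function $f$ is concave, and it increases on $[0,e]$.

Let $B$ be uniform among the $D$ sets that are $\Delta$-closed. If there are fewer than $m$ attributes, pad the sums below with zero terms. The chain rule for entropy, Jensen's inequality and Lemma 6 give
$$\ln D=\sum_i\mathbb Eh(p_i)\le m\,f\Bigl(\frac1m\sum_i\mathbb E\varphi(p_i)\Bigr)\le m\,f\Bigl(\frac1{e\rho}\Bigr)=\frac n{e\Delta}\ln(e^3\rho).$$
The assumption $\rho\ge e^{-2}$ ensures that $1/(e\rho)\le e$.

(2) The lower bound. Fix $k$ and apply Lemma 7 with $v=\lfloor\rho\rfloor$ and $r=\lfloor n/b\rfloor$. Since $b\ge\Delta$, we have $rv\le m$. Since $L=o(\Delta)$ and $n/\Delta\to\infty$, we have $r=(1+o(1))\,n/(e(k+1)\Delta)$. Hence
$$\ln D_\Delta(n,m)\ge r\Bigl(k\ln\frac vk-\ln2\Bigr)=(1+o(1))\frac k{k+1}\cdot\frac n{e\Delta}\ln\rho .$$
As $k$ is arbitrary, the theorem follows. $\diamond$

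**Proof of Theorem 4.** (1) Apply Proposition 3 with $\Delta=\Delta_0$. It gives
$$|T|\le\tau\lambda2^\lambda/\lambda^3=n/\lambda^2.$$
For $0<t\le n$ there are at most $(en/t)^t$ sets of at most $t$ objects. So the logarithm of the number of choices of $T$ is at most the second term of $\ln U$.

For $\lambda\ge16$ we have $3\lambda/16\le\Delta_0\le\lambda$, whence $e^{-2}\le m\Delta_0/n\le\kappa$. By Theorem 5, for each $T$ the logarithm of the number of choices of $B$ is at most the first term.

(2) The assumptions imply $\lambda\to\infty$. So $\Delta_0\sim\lambda$, and the upper bound follows from (1). For the lower bound take
$$\Delta=\lceil\log(2m/\tau)\rceil=\lambda+\log\kappa-\log\lambda+O(1)\sim\lambda.$$
Then $N_\theta(n,m)\ge D_\Delta(n,m)$ by Proposition 2, and Theorem 5 applies with $\rho\sim\kappa$. $\diamond$

**Corollary.** *Let $\theta$ be fixed, $m\log n/n\to\infty$, and $m\le n^{1+o(1)}$. Then*
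$$\log N_\theta(n,m)=\Bigl(\frac1e+o(1)\Bigr)\frac n{\log n}\,\log\frac{m\log n}n .$$
*In particular, $N_\theta(n,n)=2^{(1/e+o(1))F(n)}$. The same formulas hold with $J_\Sigma$ in place of $\sigma$.*

**Proof.** Here $\lambda=\log n+O(1)$. The formula does not depend on $\theta$, and at most $n^2$ concepts have fewer than three objects. So the last assertion follows from Proposition 1. $\diamond$

For all other shapes of the table we determine the order of the exponent.

**Theorem 8.** *Let $\theta$ be fixed. For all sufficiently large $n$ and all $m\ge1$,*
$$\log N_\theta(n,m)=\Theta\Bigl(\min\Bigl\{m,\ n,\ \frac n{\log n}\log\Bigl(2+\frac{m\log n}n\Bigr)\Bigr\}\Bigr).$$
*In particular, $N_\theta(n,m)=2^{o(n)}$ iff $m\le n^{1+o(1)}$.*

**Proof.** Put $z=m\log n/n$. Always $N_\theta(n,m)\le2^{\min(m,n)}$. If $z<2$, then $m$ is at most twice the third term, so this bound suffices. If $z\ge2$, Theorem 4(1) gives the bound by the third term.

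For the lower bound we may assume $m\le n^2$, since the minimum equals $n$ for all $m\ge n^2$. Take $\Delta=\lceil3\log n\rceil$, so that Proposition 2 applies.

If $z<8$, use the context with repeated rows from Section 3, with $\min\{m,\lfloor n/\Delta\rfloor\}$ attributes. If $z\ge8$, use Lemma 7 with $k=1$, $v=\lfloor z\rfloor$ and $r=\lfloor n/b\rfloor$. Here $\log n\le b=O(\log n)$, so $rv\le m$. The logarithm of $(v/2)^r$ has the order of the third term. $\diamond$

## 5 Algorithmic Complexity of Finding Stable Concepts and Hypotheses

The proof of Theorem 4 yields an algorithm, with the help of two known facts.

First, the $\Delta$-closed sets form a closure system [4]. The closure is computed by repeatedly adding an attribute whose trace has fewer than $\Delta$ elements. So these sets can be listed with polynomial delay by the Next Closure algorithm [9].

Second, the fraction of assignments satisfying a DNF of size $s$ can be approximated deterministically, within any fixed additive error, in time $2^{(\log s)^{O(1)}}$ [15]. This applies to $1-\sigma$, which is the probability that a random subset misses some nonempty trace.

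**Algorithm** `Stable Concepts`

Input: a context with at most $n$ objects and $m$ attributes, a threshold $\theta$, and a tolerance $\varepsilon$.

1. **for** each $T\subseteq G$ with $|T|\le n/\lambda^2$ **do**
2. &emsp;**for** each $\Delta_0$-closed set $B$ of the context restricted to $T'$ **do**
3. &emsp;&emsp;**if** $C=(B',B)$ is a concept of the whole context and $T_{\Delta_0}(C)=T$ **then**
4. &emsp;&emsp;&emsp;estimate $\sigma(C)$ within $\varepsilon/2$;
5. &emsp;&emsp;&emsp;**if** the estimate is at least $\theta-\varepsilon/2$ **then output** $C$.

**Theorem 9.** *Fix $0<\varepsilon<\theta<1$, and let $\lambda\ge16$, $\kappa\ge1$. The algorithm lists, without repetition, a set of concepts that contains all $\theta$-stable ones and only $(\theta-\varepsilon)$-stable ones. It takes time $U\cdot2^{(\log nm)^{O(1)}}$. Under the assumptions of the Corollary this is $N_\theta(n,m)^{1+o(1)}$, so the exponent is worst-case optimal.*

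**Proof.** By Proposition 3, every $\theta$-stable concept reaches line 4. The test in line 3 allows each concept to do so at most once. The proof of Theorem 4(1) bounds the number of pairs $(T,B)$ by $U$. $\diamond$

In learning, one stable hypothesis may be enough, and then the size of the output is no obstacle.

For $\theta\le1/4$ such a hypothesis is easy to find. Let $H$ be any hypothesis, and let $g_1,g_2$ be two objects of its extent. The intent $\{g_1,g_2\}'$ contains $H$, so it is a hypothesis too. Every subset of its extent containing $g_1$ and $g_2$ generates it, so its stability is at least $1/4$. It therefore suffices to examine all pairs of positive examples.

Above $1/4$, even the following relaxed problem is hard.

**The problem of a stable hypothesis, SH$(\theta)$.**

INPUT. Positive and negative examples with $|G_+|\le n$ and $|M|\le4n$.

OUTPUT. "Yes" if some hypothesis is $\theta$-stable, and "no" if every hypothesis has stability at most $1/4$. In other cases either answer is allowed.

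We use two standard assumptions [10], [11]. The Exponential Time Hypothesis (ETH), together with the sparsification lemma, implies that satisfiability of 3-CNFs with $\nu$ variables and at most $\nu$ clauses cannot be decided in time $2^{o(\nu)}$. The Strong Exponential Time Hypothesis (SETH) says that there is no $\alpha<1$ such that, for every $w$, satisfiability of $w$-CNFs with $\nu$ variables can be decided in time $O(2^{\alpha\nu})$.

**Theorem 10.** *Fix $1/4<\theta<1$.*

*(1) SH$(\theta)$ can be solved in time $2^{(1/e+o(1))F(n)}(|G_-|+1)$.*

*(2) SH$(\theta)$ is NP-hard, and under ETH it cannot be solved in time $2^{o(F(n))}$. Both assertions hold even for $|G_-|\le n$.*

*(3) Under SETH, there is no $\eta>0$ such that SH$(\theta)$ can be solved in time $2^{(1/e-\eta)F(n)}(|G_-|+1)^{O(1)}$.*

**Proof.** For (1), run `Stable Concepts` on the positive context with $\varepsilon<\theta-1/4$, and test whether each listed intent is a hypothesis.

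The reductions for (2) and (3) share one construction. Fix an integer $c\ge1$ with $3\cdot2^{-c}\le(1-\theta)/2$. Start with a context $(G_0,M_0,I_0)$ and a family $\mathcal Z$ of subsets of $G_0$. Add three disjoint sets $S_1,S_2,S_3$ of $c$ new objects each, having all attributes of $M_0$, and let $S$ be their union. Put $G_+=G_0\cup S$. Add the following attributes:

- for each $u\in\{1,2,3\}$ and $g\in G_+$, one lacked exactly by $S_u\cup\{g\}$;
- for each $Z\in\mathcal Z$ and $s\in S$, one lacked exactly by $Z\cup\{s\}$.

Let $M$ be the resulting attribute set.

**Lemma 11.** *(a) Let $(A,H)$ be a concept of the extended context with $|A|\ge2$. If a random subset of $A$ meets all members of $\mathcal Z$ with probability at most $1/8$, then its stability is at most $1/4$.*

*(b) Let $H\subseteq M_0$ be $\Delta$-closed in the original context, and let every $Z\in\mathcal Z$ contain at least $\Delta$ objects of its extent. If $|M|2^{-\Delta}\le(1-\theta)/2$, then $H$ is a $\theta$-stable intent of the extended context, and its extent contains $S$.*

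**Proof.** (a) If $A$ misses some $S_u$, then every singleton of $A$ is a trace, and $\sigma=2^{-|A|}\le1/4$. Otherwise choose $s_u\in A\cap S_u$ for $u=1,2,3$. A generator that misses some $Z\in\mathcal Z$ must contain $s_1,s_2,s_3$. Hence $\sigma\le1/8+1/8$.

(b) The trace of each attribute outside $H$ either has at least $\Delta$ elements or contains some $S_u$. So $H$ is an intent, and $1-\sigma\le|M|2^{-\Delta}+3\cdot2^{-c}\le1-\theta$. $\diamond$

*Proof of (2).* Let $\Phi$ be a 3-CNF with $\nu$ variables and at most $\nu$ clauses, where $\nu$ is large. Put
$$\Delta=\lceil2\log\nu\rceil,\qquad q=\lfloor\tfrac13\log\log\nu\rfloor,\qquad Q=2^q.$$
Divide the variables into $r=\lceil\nu/q\rceil$ groups of $q$, adding dummy variables if necessary.

The original context is the direct sum of $r$ Hadamard blocks. The attributes of the $j$th block stand for the assignments to the $j$th group. Let $\mathcal Z$ consist of the sets $E_a\cup E_{\tilde a}$ for distinct attributes $a,\tilde a$ of the same block. For each clause add a negative example that lacks exactly those attributes of $M_0$ whose assignments satisfy the clause.

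Put $n=|G_+|=\Theta(\nu\log\nu/\log\log\nu)$. Then $|G_-|\le n$. Since $Q^2=o(\Delta)$, we have $|M|\le3n+O(rQ^2)\le4n$. Also $|M|2^{-\Delta}\to0$.

A satisfying assignment selects one attribute in each block. The selected set is contained in no negative example, so by Lemma 11(b) it is a $\theta$-stable hypothesis.

Suppose that $\Phi$ is unsatisfiable and $H$ is a hypothesis. For each clause, $H$ contains an attribute satisfying it. These attributes cannot form a consistent partial assignment, so $H$ contains two attributes of one block. Then its extent misses a member of $\mathcal Z$, and $\sigma\le1/4$ by Lemma 11(a).

The reduction takes polynomial time and $F(n)=\Theta(\nu)$. This proves (2).

*Proof of (3).* Suppose that such an algorithm exists, with $0<\eta<1/e$. Let $\Phi$ be a $w$-CNF with $\nu$ variables, where $\nu$ is large. Let $n$ be the least integer with $(1/e-\eta/2)F(n)\ge\nu$. Put $\ell=\log n$, $q=\lfloor\log\ell\rfloor$ and $Q=2^q$. Choose a constant $k$ such that, for $\delta=1/(2k+1)$,
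$$k\pi_k/(1+\delta)>1/e-\eta/4 .$$
A further constant $R$ will be chosen at the end.

*The blocks.* Let $b=\lceil(1+\delta)\ell/\pi_k\rceil$. There are $kQ+1$ subsets of a $b$-element set such that each of them has

- at least $(1+\delta/2)\ell$ elements outside the union of any $k$ others;
- at most $(1-\delta/2)\ell$ elements outside the union of any $k+1$ others.

Indeed, choose the subsets at random as in Lemma 7. The two means are $(1+\delta)\ell+O(1)$ and $(1-\delta)\ell+O(1)$. There are $\ell^{O(1)}$ conditions, and each fails with probability $e^{-\Omega(\ell)}$. Exhaustive search finds such subsets in time $2^{O(\ell^2)}$.

We use $kQ$ of the subsets as the sets $E_i$ of a block, and call the remaining one $Z$. The attributes are divided into $k$ groups, each indexed by $\{0,1\}^q$. A choice of one attribute from each group is thus a symbol of the alphabet $\Gamma=\{0,1\}^{kq}$.

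Let $r$ be the largest multiple of $R$ with $rb+3c\le n$. The original context is the direct sum of $r$ blocks, and $\mathcal Z$ consists of their sets $Z$. Then
$$|M|\le3n+rkQ+3cr\le4n.$$
The $r$ symbols carry $\Lambda=rkq\sim k\pi_kF(n)/(1+\delta)$ bits. Hence $(1+\eta_1)\nu\le\Lambda\le3\nu$ for some constant $\eta_1>0$.

*The code.* Let $t=\lceil n^{1-\delta/4}\rceil$. Divide the blocks into $R$ equal parts, and the variables into $R$ corresponding parts of size at most $\lceil\nu/R\rceil$. The greedy construction gives at least
$$|\Gamma|^{r/R}/(r|\Gamma|)^t=2^{\Lambda/R-o(\nu)}\ge2^{\lceil\nu/R\rceil}$$
words of $\Gamma^{r/R}$ at pairwise Hamming distance at least $t$. Encode the assignments to each part of the variables by distinct words of this code. An encoded assignment is still determined after fewer than $t$ symbols are erased.

*The negative examples.* These are of two kinds.

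(i) For each group of each block, add an example lacking exactly the attributes of that group.

(ii) For each clause, let $P$ be the set of blocks in the at most $w$ parts that contain its variables. Consider each $W\subseteq P$ with $|W|<t$, and each $y\in\Gamma^{P\setminus W}$ that is not a restriction of the encoding of an assignment satisfying the clause. Add an example lacking exactly those attributes of the blocks of $P\setminus W$ that are not selected by $y$.

There are at most $2^{3w\nu/R+o(\nu)}$ negative examples. The whole construction takes time $2^{O(w\nu/R)+o(\nu)}$, with an absolute constant in the $O$.

*Correctness.* The encoding of a satisfying assignment selects one attribute in each group. This set is contained in no example of kind (i). It disagrees with every $y$ used in (ii), so it is contained in no example of that kind either. By Lemma 11(b) with $\Delta=\lceil(1+\delta/2)\ell\rceil$, it is a $\theta$-stable hypothesis.

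Now let $\Phi$ be unsatisfiable, and let $H$ be a hypothesis with extent $A$. Call a block *overloaded* if $H$ contains more than $k$ of its attributes. By (i), in every other block $H$ selects exactly one symbol.

Suppose that fewer than $t$ blocks are overloaded. Apply (ii), taking for $W$ the overloaded blocks of $P$. For each clause, the symbols selected in $P\setminus W$ must agree with the encoding of an assignment satisfying that clause. In each part these symbols determine the assignment uniquely. So the assignments obtained for different clauses agree, and $\Phi$ is satisfiable, a contradiction.

Thus at least $t$ blocks are overloaded. In each of them $|Z\cap A|\le(1-\delta/2)\ell$. These sets are disjoint, so a random subset of $A$ meets all of them with probability at most
$$(1-n^{-1+\delta/2})^t\le\exp(-n^{\delta/4})\le1/8 .$$
By Lemma 11(a), $\sigma\le1/4$.

*The running time.* We have decided satisfiability of $\Phi$ in time $2^{\alpha\nu+O(w\nu/R)+o(\nu)}$, where
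$$\alpha=\frac{1/e-\eta}{1/e-\eta/2}<1 .$$
Neither $\alpha$ nor the constant in the $O$ depends on $w$ or $R$. For each $w$, a sufficiently large $R$ makes the time $O(2^{(1+\alpha)\nu/2})$. This contradicts SETH. $\diamond$

## 6 Conclusion

For a fixed threshold, the maximum number of stable concepts is subexponential in the number $n$ of objects exactly when there are at most $n^{1+o(1)}$ attributes. For square contexts it is $2^{(1/e+o(1))F(n)}$. The same exponent describes the listing of stable concepts with a tolerance and, under SETH, the search for one hypothesis with a fixed threshold above $1/4$.

Two constants remain undetermined. For $m=n^{1+a}$ with fixed $a>0$, we know that $\log N_\theta(n,m)$ is of order $n$ and is at most $(a/e+o(1))n$, but we do not know its leading coefficient. Also, the reduction from SETH uses exponentially many negative examples. When there are at most $n$ of them, we have determined, under ETH, only the order of the exponent.
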